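# Interior Point Methods Are Universal for Nonparametric Testing by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

In testing by betting, the null hypothesis is rejected once a bettor has earned enough from wagers that are fair under the null, and the bettor's regret governs how late this happens. Chen and Wang proposed betting with Follow-the-Regularized-Leader on linearized losses, using a barrier as the regularizer (FTRL+Barrier). They analyzed two self-concordant barriers for a scalar bet. Nonparametric tests, however, bet with infinite-dimensional classes of functions, for which such barriers need not exist.

We determine what the method can achieve on an arbitrary convex decision space. We assume one geometric condition on the outcomes, which holds for swap-based two-sample tests and for tests of an interior mean. If any bettor has regret $O(T^\beta)$ with $1/2<\beta<1$, then so does FTRL+Barrier with a suitable barrier, against the whole decision space and with no logarithmic loss. A corresponding statement holds with arbitrary sequential tests in place of bettors. Conversely, no regularizer gives regret $o(\sqrt T)$ in a nontrivial game. The best exponent of the method is therefore exactly $\max\{\beta,1/2\}$, where $\beta$ is the minimax exponent, and a single horizon-free barrier attains it. The proof replaces self-concordance by a weaker curvature condition and converts any low-regret forecaster into a Bernstein-type maximal inequality.

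## 1 Introduction

A sequential test inspects data as they arrive and may stop at any time. Testing by betting has become a standard way to build such tests without parametric assumptions [Sha21, RGVS23]. A bettor starts with wealth $W_0=1$. In round $t$ the bettor chooses $\theta_t$ in a decision space $\mathcal K$, observes an outcome $g_t$, and updates

$$W_t=W_{t-1}\,\bigl(1-\langle\theta_t,g_t\rangle\bigr).$$

Two problems will serve as running examples.

> **(Two-sample testing)** Under $\mathcal H_0$, the pair $(x_t,y_t)$ is exchangeable given the past. Here $g_t=\delta_{x_t}-\delta_{y_t}$, and $\theta$ is a witness function, so that $\langle\theta,g_t\rangle=\theta(x_t)-\theta(y_t)$.
>
> **(Mean testing)** Under $\mathcal H_0$, the bounded vector $x_t$ has conditional mean $\mu_0$. Here $g_t=x_t-\mu_0$, and $\theta$ is a linear functional.

Under the null, the wealth is a nonnegative supermartingale. By Ville's inequality [Vil39], rejecting when $W_t\ge1/\alpha$ has false positive probability at most $\alpha$. Under the alternative, the test trails the best constant bet by the bettor's regret for the losses $\ell_t(\theta)=-\ln(1-\langle\theta,g_t\rangle)$.

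The gradients of these losses are unbounded near the boundary of $\mathcal K$. A common remedy is to halve the decision space, as in [SR23], but this can lower the growth rate of the wealth. Chen and Wang [CW25] instead proposed FTRL+Barrier, which stores only the sum of past gradients and uses a barrier to stay in the interior. They treat $\mathcal K=[-1,1]$ and $\mathcal K=[0,1]$ through the theory of self-concordant barriers [AHR12].

That theory does not reach the large decision spaces of nonparametric testing. A self-concordant barrier with parameter $\nu$ yields regret $O(\sqrt{\nu T\ln T})$. Against Lipschitz witnesses on $[0,1]^d$, however, every bettor has regret $\Omega(T^{d/(d+1)})$ [BFR20]. One can instead shrink $\mathcal K$ by a factor $1-\gamma$ and run an optimal algorithm for gradients of size $1/\gamma$. For Lipschitz witnesses with $d\ge3$, the resulting bound is $\gamma T+T^{1-1/d}/\gamma\ge T^{1-1/(2d)}$, which has the wrong exponent. This raises the question: *for which testing problems is there a barrier that makes FTRL+Barrier as fast as the best possible method?*

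We answer it for every *balanced* game, meaning that each outcome can be offset by a fixed multiple of its negative. No assumption is made on the dimension, smoothness or entropy of $\mathcal K$.

First, suppose that some bettor has regret at most $r_n$ at horizon $n$, for each $n$. We construct a barrier for which the regret of FTRL+Barrier at horizon $T=2^J$ is at most a constant times

$$\sum_{j=0}^{J}\sqrt{(j+1)2^j}\;\bigl(1+r_{T/2^j}\bigr)$$

(Theorem 1). This is $O(T^\beta)$ when $r_n=O(n^\beta)$ with $\beta>1/2$, and it is $o(T)$ when $r_n=o(n)$.

Second, we show that the threshold $1/2$ cannot be lowered in any nontrivial game, whatever the regularizer (Theorem 2).

Third, we extend the comparison from bettors to all level-$\alpha$ sequential tests, and we bound the expected rejection time (Theorem 3).

The general barrier is defined by a variational formula, and we do not claim that it can be computed efficiently. For Lipschitz witnesses we give an explicit one (Example 2).

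## 2 Preliminaries

### 2.1 Definition: Balanced betting games

A *game* consists of a set $\mathcal G$ of outcomes in a real vector space and a convex set $\mathcal K$ of linear functionals on the span of $\mathcal G$. We require that $0\in\mathcal K$, that $\mathcal K$ is closed under pointwise limits, and that all payoffs are nonnegative:

$$E_\theta(g):=1-\langle\theta,g\rangle\ge0\qquad(\theta\in\mathcal K,\ g\in\mathcal G).$$

The game is *$\kappa$-balanced*, for $\kappa\in(0,1]$, if $-\kappa g\in\mathcal G$ for all $g\in\mathcal G$. **We assume this throughout.**

Two-sample testing has $\kappa=1$, as does any test in which a swap of observations reverses the sign of $g$. Mean testing is balanced when $\mu_0$ is an interior point of a bounded convex sample space. This includes both games of [CW25], with $\mu_0\in(0,1)$ in the one-sided case.

Put $\pi=\kappa/(1+\kappa)$ and $p_\theta(g)=\pi E_\theta(g)$. Then

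$$1-p_\theta(g)=(1-\pi)\,E_\theta(-\kappa g),\tag{1}$$

so $p_\theta(g)\in[0,1]$. By Tychonoff's theorem, $\mathcal K$ is compact in the topology of pointwise convergence, which is the topology we use.

### 2.2 Definition: Barriers and Fisher-convex functions

Let $\|\theta\|=\inf\{r>0:\theta\in r\mathcal K\}$ be the gauge of $\mathcal K$. It is convex and lower semicontinuous (lsc), and $E_\theta(g)\ge1-\|\theta\|$. A *barrier* is an lsc convex function $R:\mathcal K\to[0,\infty]$ that is finite exactly where $\|\theta\|<1$ and tends to infinity as $\|\theta\|\to1$.

We call an lsc convex function $Q$ on $\mathcal K$ *$\varepsilon$-Fisher-convex* if

$$Q(\theta)+Q(\theta')\ \ge\ 2Q(\bar\theta)+w\bigl(p_\theta(g)-p_{\theta'}(g)\bigr)-2\varepsilon\bigl(w+w^2p_{\bar\theta}(g)\bigr)\tag{2}$$

for all $\theta,\theta'\in\mathcal K$ with midpoint $\bar\theta$, all $g\in\mathcal G$ and all $w\in[1,1/\varepsilon]$. Adding an lsc convex function to $Q$ preserves this property.

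To explain the name, let $q_\theta\ge0$ be affine in $\theta$, and suppose that $Q-\frac1{2\varepsilon}q\ln q$ is convex. Since $(1+x)\ln(1+x)+(1-x)\ln(1-x)\ge x^2$, we get for every $w$

$$Q(\theta)+Q(\theta')-2Q(\bar\theta)\ \ge\ \frac{(q_\theta-q_{\theta'})^2}{8\varepsilon q_{\bar\theta}}\ \ge\ w(q_\theta-q_{\theta'})-2\varepsilon w^2q_{\bar\theta}.\tag{3}$$

Thus (2) holds if $2\varepsilon\nabla^2Q$ dominates $\nabla p\,\nabla p^\top/p$, the contribution of a single outcome to the Fisher information. The additional term $2\varepsilon w$ in (2) means that no curvature is required at resolutions finer than $\varepsilon$.

### 2.3 Sequential Hypothesis Testing by Betting

The null $\mathcal H_0$ consists of all processes for which the conditional law of $g_t$ given the past gives $\langle\theta,g_t\rangle$ a nonnegative mean for every $\theta\in\mathcal K$. A test with rejection time $\tau$ has *level $\alpha$* if $\mathbb P(\tau<\infty)\le\alpha$ under every null process. It has *power one* against an alternative if $\tau<\infty$ almost surely under that alternative. We study the following algorithm from [CW25].

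> **Algorithm 1: Testing by Betting with FTRL+Barrier**
>
> **Input:** a barrier $R$, a step size $\eta>0$ and a level $\alpha\in(0,1)$. Set $W_0=1$ and $G_0=0$.
>
> **For** $t=1,2,\dots$
> 1. Play $\theta_t\in\arg\min_{\theta\in\mathcal K}\ \eta\langle\theta,G_{t-1}\rangle+R(\theta)$.
> 2. Observe $g_t$. Set $W_t=W_{t-1}E_{\theta_t}(g_t)$ and $G_t=G_{t-1}+g_t/E_{\theta_t}(g_t)$.
> 3. If $W_t\ge1/\alpha$, reject $\mathcal H_0$.

The minimizers exist by compactness, and their payoffs are positive. In statistical statements we assume that they are selected measurably. The test then has level $\alpha$ by Ville's inequality. Regret statements are deterministic, and for them we let the algorithm continue after rejection.

Write $W_t(\theta)=\prod_{i\le t}E_\theta(g_i)$. Since $\ln x\le x-1$,

$$\mathrm{Regret}_t(\theta):=\ln\frac{W_t(\theta)}{W_t}\ \le\ \mathrm{LinRegret}_t(\theta):=\sum_{i\le t}\Bigl(\frac{E_\theta(g_i)}{E_{\theta_i}(g_i)}-1\Bigr).$$

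We next define a quantity that bounds the regret of every bettor from below. Fix a subset $\mathcal K_0\subseteq\mathcal K$ whose closed convex hull is $\mathcal K$. The reader may take $\mathcal K_0=\mathcal K$ everywhere except in Corollary 2.

A *two-point null* is generated from independent Bernoulli$(\pi)$ labels $b_t$ and contexts $z_t\in\mathcal G$ that are functions of $b_1,\dots,b_{t-1}$. The outcome is $g_t=z_t$ if $b_t=1$, and $g_t=-\kappa z_t$ otherwise. Its conditional mean is zero, so the process belongs to $\mathcal H_0$. Define

$$V_n=\ln\sup_{P}\ \mathbb E_P\sup_{\theta\in\mathcal K_0}W_n(\theta),\qquad h_n=1+V_n,\tag{4}$$

where $P$ ranges over two-point nulls. This is the logarithm of a contextual Shtarkov sum [LAR24].

For a sequence $\mathbf x=(z_i,b_i)_{i\le k}$, let

$$L_\theta(\mathbf x)=\prod_{i\le k}p_\theta(z_i)^{b_i}\bigl(1-p_\theta(z_i)\bigr)^{1-b_i}.$$

A *forecaster* assigns a probability to each label, given the current context and the past. We write $\widehat L(\mathbf x)$ for the product of the probabilities it assigns to the observed labels.

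**Lemma 1.**

(a) *We have $0\le V_n\le V_{n+1}$ and $V_n\le n\ln2$.*

(b) *Every bettor has worst-case regret at least $V_n$ at time $n$.*

(c) *For each $n\geq1$ there is a forecaster such that, for all $k$, all $\mathbf x$ of length $k$ and all $\theta\in\mathcal K_0$,*

$$L_\theta(\mathbf x)\le\exp\bigl(h_n+k\,h_n/n\bigr)\,\widehat L(\mathbf x).\tag{5}$$

These facts are essentially known [LAR24]. A proof is given in Appendix A.

### 2.4 Related works on universality and the logarithmic loss

The closest earlier result is due to Srebro, Sridharan and Tewari [SST11]. They showed that mirror descent is optimal up to a logarithmic factor for online linear optimization over symmetric sets. Gatmiry, Schneider and Jegelka [GSJ24] removed that factor for $\sqrt T$ rates in finite dimension. These results require bounded gradients, and their benchmark is the value of the linear game. Here the gradients are unbounded, and the benchmark is the value of the logarithmic game, in which a competitor may exploit curvature.

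In finite dimension, universal portfolios have logarithmic regret [Cov91], and their use in sequential inference is developed in [OJ23, WSSJ25, AR26]. Logarithmic regret is now also available at a per-round cost independent of the horizon [OPS26]. Those bounds grow with the dimension.

For large classes, the logarithmic loss is studied in [RS15, BFR20, LAR24, JPR25]. Rakhlin and Sridharan [RS15] already used FTRL with a barrier for the Euclidean ball. Jia, Polyanskiy and Rakhlin [JPR25] obtain entropy bounds that match up to logarithms in the regime of rates at most $\sqrt T$. Above it, their bounds match for classes bounded away from $0$ and $1$. Our theorem is sharp in this upper regime, includes the boundary, and shows that a first-order method attains the optimal rate.

Several ideas in the proof have earlier sources. Building a convex function from a supremum over martingales is due to Pisier [Pis75]; see also [SST11, FRS18]. Generating covers from an online learner goes back to [BPS09], and our randomized covers are related to the fractional covers of [BDR21]. Chaining with relative entropy appears in [AB07]. The cancellation of inverse probabilities in Lemma 2 resembles implicit exploration in bandits [Neu15].

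## 3 Main results: Universality of Interior Point Methods for Testing by Betting

We first show that Fisher convexity suffices for small regret. We then show that small regret, achieved by any means, produces a Fisher-convex function.

### 3.1 FTRL+Barrier without self-concordance

Write $\ln_+x=\max\{0,\ln x\}$.

**Lemma 2.** *Suppose that $\gamma:=400\varepsilon/\pi\le1/2$. Let $\gamma_0\in[\gamma,1]$ and $\Lambda\ge\gamma T$, and let $Q:\mathcal K\to[0,\Lambda]$ be $\varepsilon$-Fisher-convex. Run Algorithm 1 with*

$$\frac{R(\theta)}\eta=\Psi(\theta):=Q(\theta)+\Lambda\ln_+\frac{\gamma_0}{1-\|\theta\|}.$$

*Then, for every sequence of outcomes, every $t\le T$ and every $\theta\in\mathcal K$,*

$$\mathrm{LinRegret}_t(\theta)\le2\gamma T+2\sup Q+2\Lambda\ln(\gamma_0/\gamma).$$

In the proof, a round in which the bettor's payoff is small has a large stability cost. Shrinking the comparator toward zero produces a gain of the same form, and the gain covers the cost.

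*Proof.* Let $p_i=p_{\theta_i}(g_i)$, and define

$$\Sigma_t(\theta)=\sum_{i\le t}\frac{p_\theta(g_i)}{p_i},\qquad F_t=\Psi-\Sigma_t.$$

The function $F_t$ differs from $\Psi+\langle\cdot,G_t\rangle$ by a constant. Hence $\theta_{t+1}$ minimizes $F_t$, and $F_t$ satisfies (2). We prove by induction that, for $0\le t\le T$,

$$\min F_t\ \ge\ -t-12\varepsilon\sum_{i\le t}\frac1{p_i}.\tag{6}$$

This holds at $t=0$ because $\Psi\ge0$.

Suppose that (6) holds at $t$. We have $p_{(1-\gamma)\theta}=(1-\gamma)p_\theta+\gamma\pi$ and $\gamma\pi\ge12\varepsilon$. Evaluating $F_t$ at $(1-\gamma)\theta$ therefore gives, for every $\theta\in\mathcal K$,

$$(1-\gamma)\Sigma_t(\theta)\le t+\Psi\bigl((1-\gamma)\theta\bigr)\le t+\sup Q+\Lambda\ln(\gamma_0/\gamma).\tag{7}$$

Since $\mathrm{LinRegret}_t=\Sigma_t-t$, this is the claimed bound at time $t$. It remains to prove (6) at $t+1$ when $t<T$.

**The next bet stays away from the boundary.** Let $\theta=\theta_{t+1}$. From $F_t(\theta)\le F_t((1-\gamma)\theta)$ and (7),

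$$\Psi(\theta)-\Psi\bigl((1-\gamma)\theta\bigr)\le\gamma\Sigma_t(\theta)\le2\gamma T+2\Lambda\gamma\bigl(1+\ln(1/\gamma)\bigr)\le4\Lambda.$$

By convexity, $Q((1-\gamma)\theta)\le Q(\theta)+\gamma\Lambda$. The left side is therefore at least $\Lambda\ln\frac{\gamma}{1-\|\theta\|}-\Lambda/2$. Hence $1-\|\theta\|\ge e^{-4.5}\gamma\ge\gamma/100$, and so $p_{t+1}\ge4\varepsilon$.

**One step.** Write $p=p_{t+1}$ and $g=g_{t+1}$. Because $4\varepsilon\le p\le1$, the intermediate value theorem gives $w\in[1/p,2/p]\subseteq[1,1/\varepsilon]$ with $w-\varepsilon w^2=1/p$. Apply (2) to $F_t$ with an arbitrary $\theta$ and with $\theta'=\theta_{t+1}$. Using $F_t(\bar\theta)\ge\min F_t$, we obtain

$$F_t(\theta)-\min F_t\ \ge\ (w-\varepsilon w^2)\,p_\theta(g)-(w+\varepsilon w^2)\,p-2\varepsilon w\ \ge\ \frac{p_\theta(g)}p-1-\frac{12\varepsilon}p.$$

The last step uses $(w+\varepsilon w^2)p=1+2\varepsilon w^2p$ and $w\le2/p$. Thus $\min F_{t+1}\ge\min F_t-1-12\varepsilon/p$, which completes the induction. ∎

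**Example 1** *(Self-concordant barriers.)* Let $R$ be a self-concordant barrier on a finite-dimensional $\mathcal K$. Its Dikin ellipsoids lie in $\mathcal K$ (see [AHR12]), and $p=p_\theta(g)$ is nonnegative on $\mathcal K$. Therefore

$$\nabla^2R\succeq\nabla p\,\nabla p^\top/p^2\succeq\nabla p\,\nabla p^\top/p.$$

By (3), $R/(2\varepsilon)$ is $\varepsilon$-Fisher-convex for every $\varepsilon$. Self-concordance thus supplies one more power of $1/p$ than is needed, and it supplies it at all resolutions.

**Example 2** *(Lipschitz witnesses.)* Let $d\ge2$ and $\mathcal G=\{\pm\delta_x:x\in[0,1]^d\}$. Let $\mathcal K$ consist of the functions $\theta=1-2f$, where $f:[0,1]^d\to[0,1]$ is $1$-Lipschitz for the maximum norm. This is the two-sample problem in which a fair coin selects the source of each observation. Its minimax regret is $\Omega(T^{d/(d+1)})$ [BFR20]. FTRL+Barrier attains $O(T^{d/(d+1)})$ with the explicit regularizer below.

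*Proof.* Here $p_\theta(\delta_x)=f(x)$ and $p_\theta(-\delta_x)=1-f(x)$. Choose $m$ with $\varepsilon/4<2^{-m}\le\varepsilon/2$. For a dyadic cube $c$ of side $2^{-k}$, let $q_c=f(\text{center of }c)+2^{-k}$. Let $c'$ be the parent of $c$, and put $q_{c'}=2$ when $k=0$. Then $0\le q_{c'}-q_c\le\frac32\,2^{-k}$. Define

$$\Phi(f)=\frac1\varepsilon\sum_{k=0}^m(m-k+1)^2\sum_{c\text{ of side }2^{-k}}\Bigl(q_c\ln\frac{q_c}{q_{c'}}-q_c+q_{c'}\Bigr),\qquad Q=\Phi(f)+\Phi(1-f).$$

Each bracket is convex in $f$ and lies in $[0,q_{c'}-q_c]$. Hence $0\le Q\le O(\varepsilon^{-d})$.

Along a line in $\mathcal K$, the second derivative of a bracket is $q_c(\dot q_c/q_c-\dot q_{c'}/q_{c'})^2$. Fix $x$ and a nested chain of cubes containing it, and let $q$ be the value attached to the smallest cube. Along the chain $q_c\ge q$, and the differences $\dot q_c/q_c-\dot q_{c'}/q_{c'}$ sum to $\dot q/q$. Cauchy–Schwarz and $\sum_{i\ge1}i^{-2}\le2$ give $\ddot\Phi\ge\dot q^2/(2\varepsilon q)$. So (3) applies to $\Phi$ and $q$.

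We have $q-f(x)\in[\frac12\,2^{-m},\frac32\,2^{-m}]$. For $w\le1/\varepsilon$, replacing $q$ by $f(x)$ in (3) therefore costs at most $4w2^{-m}\le2\varepsilon w$. This proves (2) for $g=\delta_x$, and the term $\Phi(1-f)$ handles $g=-\delta_x$.

For large $T$, apply Lemma 2 with $\varepsilon=T^{-1/(d+1)}$, $\gamma_0=\gamma$ and $\Lambda=\max\{\gamma T,\sup Q\}$. ∎

### 3.2 A barrier for every game

For $T=2^J$, define

$$D_T=\sum_{j=0}^J\sqrt{(j+1)2^j}\;h_{T/2^j}.\tag{8}$$

We will construct an $\varepsilon$-Fisher-convex function with values in $[0,\varepsilon T]$, where $\varepsilon$ is of order $D_T/T$. The main step is a maximal inequality for the following objects.

A *scheme with cap $\bar w$* consists of:

- independent fair signs $\sigma=(\sigma_1,\dots,\sigma_N)$, for some $N\ge0$;
- contexts $z_t\in\mathcal G$ and weights $w_t\in\{0\}\cup[1,\bar w]$ that are functions of $\sigma_{<t}$;
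- a point $\vartheta\in\mathcal K$ that may depend on all of $\sigma$.

With $u_t=p_\vartheta(z_t)$, its *correlation* and its *cost* are

$$X=\mathbb E\sum_t\sigma_tw_tu_t,\qquad B=\mathbb E\sum_t\bigl(w_t+w_t^2u_t\bigr).$$

The cost has a statistical meaning: about $w+w^2u$ coin tosses are needed to estimate a bias $u$ to accuracy $1/w$.

An *encoding* of a scheme consists of finite-valued messages $\xi_1,\dots,\xi_N$, estimates $s_t\in[0,1]$ that are functions of $(\xi_{\le t},\sigma_{<t})$, and two laws for $(\sigma,\xi)$:

- Under the *reference law* $\mathbb P$, the variables are generated in the order $\xi_1,\sigma_1,\xi_2,\sigma_2,\dots$, and each sign is fair and independent of everything before it.
- Under the *informed law* $\mathbb P^*$, the vector $\sigma$ is still uniform, but the messages may depend on all of it.

The next lemma says that a good forecaster lets us describe $(u_t)$ accurately with little information.

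**Lemma 3.** *Let $n\ge1$, $\delta=h_n/n$ and $\lambda>0$. Every scheme with cap $\bar w$ and $\vartheta\in\mathcal K_0$ has an encoding such that*

$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le\bigl(4+3\ln(2+8\delta\bar w)\bigr)\bigl(2h_n+10\lambda\delta B\bigr),$$

$$\lambda\,\mathbb E^*\sum_tw_t^2(u_t-s_t)^2\le18h_n+122\lambda\delta B.$$

The following lemma controls what remains after the finest description.

**Lemma 4.** *Let $\delta=h_T/T$. Consider a scheme with cap $1/\delta$ and $\vartheta\in\mathcal K_0$, and let $s_t\in[0,1]$ be functions of $\sigma_{<t}$. Then*

$$\mathbb E\exp\sum_t\Bigl[\tfrac14\sigma_tw_t(u_t-s_t)-w_t^2(u_t-s_t)^2-4\delta\bigl(w_t+w_t^2u_t\bigr)\Bigr]\le e^{h_T}.$$

The proofs are in Appendices B and C. We now combine the two lemmas across scales.

**Lemma 5.** *There is an absolute constant $C_0\ge1$ such that, for $T=2^J$, every scheme with cap $T/h_T$ satisfies*

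$$X\le C_0D_T\,(1+B/T).$$

*Proof.* For fixed $\sigma$, the quantity whose expectation is $X-C_0D_TB/T$ is a continuous affine function of $\vartheta$. Its suprema over $\mathcal K$ and $\mathcal K_0$ agree, so we may assume that $\vartheta\in\mathcal K_0$. Put $A=1+B/T$, and let $\lesssim$ hide absolute constants.

**The scales.** For $0\le j\le J$, apply Lemma 3 with $n=n_j:=T/2^j$, $\lambda=2^{-j}$ and $\bar w=T/h_T$. Then $\lambda\delta=h_{n_j}/T$, and $\delta\bar w\le2^j$ by Lemma 1(a). We obtain estimates $s^j_t$ whose relative entropy $I_j$ and error $\mathrm{err}_j=\mathbb E^*\sum_tw_t^2(u_t-s_t^j)^2$ satisfy

$$I_j\lesssim(j+1)\,h_{n_j}A,\qquad\mathrm{err}_j\lesssim2^jh_{n_j}A.\tag{9}$$

Add a trivial level $s^{J+1}_t=0$, for which $I_{J+1}=0$ and $\mathrm{err}_{J+1}\le B\le2^JA$.

Under both laws, take the messages of different levels to be conditionally independent given $\sigma$. Relative entropies then add across levels. Under the reference law, each sign is still independent of everything generated before it. We use the Donsker–Varadhan inequality

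$$\mathbb E^*Y\le\mathrm{KL}(\mathbb P^*\|\mathbb P)+\ln\mathbb Ee^Y,\tag{10}$$

applied only to the levels on which $Y$ depends.

**Consecutive scales.** Let $d_t=w_t(s_t^j-s_t^{j+1})$ and $\mu>0$. Since $\cosh x\le e^{x^2/2}$, the reference law satisfies $\mathbb E\exp\sum_t(\mu\sigma_td_t-\mu^2d_t^2/2)\le1$. By (10),

$$\mathbb E^*\sum_t\sigma_td_t\le\frac{I_j+I_{j+1}}\mu+\mu\,(\mathrm{err}_j+\mathrm{err}_{j+1}).$$

Take $\mu=\sqrt{(j+1)2^{-j}}$. By (9) and the monotonicity of $h_n$, the right side is $\lesssim\sqrt{(j+1)2^j}\,h_{n_j}A$.

**The finest scale.** Under the reference law, generate the messages from random seeds that are independent of $\sigma$. Given the seeds, $s_t^0$ is a function of $\sigma_{<t}$, so Lemma 4 applies. Averaging over the seeds and using (10) gives

$$\tfrac14\,\mathbb E^*\sum_t\sigma_tw_t(u_t-s_t^0)\le h_T+I_0+\mathrm{err}_0+4h_TB/T\lesssim h_TA.$$

Finally, $u_t=(u_t-s_t^0)+\sum_{j=0}^J(s_t^j-s_t^{j+1})$, and $\sigma$ is uniform under $\mathbb P^*$. Summing the bounds gives $X\lesssim D_TA$. ∎

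**Lemma 6.** *For $T=2^J$ and $\varepsilon=\varepsilon_T:=C_0D_T/T$, there is an $\varepsilon$-Fisher-convex function $Q_T:\mathcal K\to[0,\varepsilon T]$.*

*Proof.* Define

$$U(\theta)=\sup\bigl\{X-\varepsilon B:\ \text{schemes with cap }1/\varepsilon\text{ and }\mathbb E\vartheta=\theta\bigr\}.$$

The scheme with $N=0$ shows that $U\ge0$. Since $1/\varepsilon\le T/h_T$, Lemma 5 shows that $U\le\varepsilon T$.

Take schemes with means $\theta$ and $\theta'$, and pad them with zero weights to a common length. Form a new scheme whose first step has context $g$ and weight $w\in\{0\}\cup[1,1/\varepsilon]$. It continues with the first scheme if $\sigma_1=1$ and with the second otherwise. Its mean is $\bar\theta$. Because $p_\theta(g)$ is affine in $\theta$, taking suprema gives

$$U(\bar\theta)\ge\frac{U(\theta)+U(\theta')}2+\frac w2\bigl(p_\theta(g)-p_{\theta'}(g)\bigr)-\varepsilon\bigl(w+w^2p_{\bar\theta}(g)\bigr).$$

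Thus $\varepsilon T-U$ satisfies (2), including for $w=0$.

Let $Q_T$ be the lsc envelope of $\varepsilon T-U$. The inequality passes to $Q_T$: take limits along nets that realize the envelope at $\theta$ and $\theta'$, and use the continuity of the midpoint map and of $p_\theta(g)$. The case $w=0$ is midpoint convexity, which implies convexity for an lsc function. ∎

We can now state the main result.

**Theorem 1 (Universality).** *There is an absolute constant $C$ such that the following holds in every $\kappa$-balanced game.*

(a) *For every $T=2^J$, there are a barrier $R$ and a step size $\eta$ for which Algorithm 1 satisfies*

$$\mathrm{Regret}_t(\theta)\le\mathrm{LinRegret}_t(\theta)\le C\kappa^{-2}D_T$$

*for all sequences of outcomes, all $t\le T$ and all $\theta\in\mathcal K$.*

(b) *There is a single lsc convex function $Q:\mathcal K\to[0,1]$ such that the barrier*

$$R(\theta)=Q(\theta)-\ln(1-\|\theta\|)$$

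*gives the same conclusion for every $T=2^J$, with a suitable $\eta$ and with the bound $C\kappa^{-2}(J+1)^3D_T$.*

(c) *If the minimax regret over all bettors is $O(n^\beta)$ with $\beta>1/2$, then $D_T=O(T^\beta)$. If it is $O(\sqrt n)$, then $D_T=O(\sqrt T\ln^{3/2}T)$. If it is $o(n)$, then $D_T=o(T)$.*

*Proof.* For part (b) we use

$$Q=\sum_{J\ge0}\frac1{(J+1)(J+2)}\cdot\frac{Q_{2^J}}{2^J\varepsilon_{2^J}},$$

which is lsc and convex with values in $[0,1]$. Fix $T=2^J$, and put $\varepsilon=\varepsilon_T$ and $\gamma=400\varepsilon/\pi$. Then $1\le\gamma T\le800C_0D_T/\kappa$.

**The case $\gamma\le1/2$.** For (a), apply Lemma 2 to $Q_T$ with $\Lambda=\gamma T$ and $\gamma_0=\gamma$. The resulting bound is at most $4\gamma T$.

For (b), take $1/\eta=\Lambda=(J+1)(J+2)\gamma T$ and $\gamma_0=1$. Since $\gamma\ge\varepsilon$, the function $\Lambda Q$ is the sum of $Q_T$ and an lsc convex function, so it is $\varepsilon$-Fisher-convex. Lemma 2 gives the bound $2\gamma T+2\Lambda(1+\ln T)$, as required.

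**The case $\gamma>1/2$.** For both parts, use the barrier of (b) with $\eta=\kappa/(e^2T)$. We claim that every payoff of the bettor is at least $e^{-2}$. If this holds before round $t$, then $|\langle\theta,g\rangle|\le1/\kappa$ gives

$$R(\theta_t)\le R(0)+\eta\,|\langle\theta_t,G_{t-1}\rangle|\le2.$$

Hence $1-\|\theta_t\|\ge e^{-2}$, and the claim follows by induction. All payoffs are at most $1/\pi$, so $\mathrm{LinRegret}_t\le e^2T/\pi\le2e^2\gamma T/\pi\le C\kappa^{-2}D_T$.

**Part (c).** We use Lemma 1(b). If $h_n\le cn^\beta$, then

$$D_T\le cT^\beta\sum_{j=0}^J\sqrt{j+1}\;2^{-j(\beta-1/2)},$$

which proves the first two claims. The third follows by dominated convergence from $D_T/T=\sum_j\sqrt{(j+1)2^{-j}}\,h_{n_j}/n_j$. ∎

The theorem controls the linearized regret, although its hypothesis concerns only the true regret. When $D_T=O(T^\beta)$, it says that on every sequence

$$\sup_{\theta\in\mathcal K}\ \frac1T\sum_{t\le T}\frac{E_\theta(g_t)}{E_{\theta_t}(g_t)}\le1+O(T^{\beta-1}).$$

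This is a pathwise counterpart of the inequality $\mathbb E[E/E^*]\le1$ that defines the numeraire e-variable [LRR25].

### 3.3 The limit of FTRL+Barrier

Call a game *nontrivial* if $\langle\theta,z\rangle\ne0$ for some $\theta\in\mathcal K$ and $z\in\mathcal G$. The next bound concerns the true regret, so no sharper analysis can avoid it.

**Theorem 2.** *Every nontrivial balanced game has a constant $c>0$ with the following property for all large $T$. Let $R:\mathcal K\to(-\infty,\infty]$ be any function that is not identically infinite, and let $\eta>0$. If the minimizers in Algorithm 1 exist, then some sequence of outcomes forces*

$$\sup_{\theta\in\mathcal K}\mathrm{Regret}_T(\theta)\ge c\sqrt T.$$

*Proof.* Fix $z$ as in the definition of a nontrivial game. The values $p_\theta(z)$ fill a nondegenerate interval. Choose $a>0$ so small that this interval contains an interval $I=[q_-,q_+]\subseteq[2a,1-2a]$ of length $a$. Suppose that the regret is at most $\rho$ on every sequence, where $1\le\rho<aT/4$. It suffices to prove that $\rho^2\ge a^3T/160$.

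We use only the outcomes $z$ (label $1$) and $-\kappa z$ (label $0$). Let $p_t=p_{\theta_t}(z)$. Then $p_t\in(0,1)$, since otherwise one outcome would cause infinite regret.

By (1), $\theta_t$ minimizes $R(\theta)/\eta-S_tp_\theta(z)$. Here $S_1=0$, and $S_t$ increases by $1/p_t$ after label $1$ and decreases by $1/(1-p_t)$ after label $0$. Call the pairs $(S_t,p_t)$ that can occur for $t\le T$ *reachable*. Adding the two optimality inequalities shows that any two reachable pairs satisfy

$$(S-S')(p-p')\ge0.\tag{11}$$

For $q\in I$, say that the adversary *chases $q$* if it plays label $1$ when $p_t<q$ and label $0$ otherwise. Each such round adds at least $|p_t-q|$ to the regret against a comparator with $p_\theta(z)=q$.

**The bets must respond slowly.** Put $\Delta=4\rho/T$ and chase $q$ for $T$ rounds. At most $T/4$ rounds have $|p_t-q|\ge\Delta$. So two consecutive rounds have $p_t\in(q-\Delta,q+\Delta)$, and their values of $S$ differ by at least $1$.

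Now let $q_1<q_2$ lie in $I$, and place disjoint windows of length $2\Delta$ between them. By (11), reachable pairs with $p\le q_1$ and $p'\ge q_2$ satisfy

$$S'-S\ge\bigl\lfloor(q_2-q_1)/(2\Delta)\bigr\rfloor.\tag{12}$$

**A slow response is costly.** Chasing $q_-$ and chasing $q_+$ produce the same labels until the first round $t_0$ with $p_{t_0}\in[a,1-a]$. Each earlier round costs at least $a$, so $t_0\le T$. By the symmetry $(S,p)\mapsto(-S,1-p)$, we may assume that $p_{t_0}\le q_+-a/2$.

Chase $q_+$ throughout, and let $t_1\ge t_0$ be the first round with $p_{t_1}\ge q_+-a/4$. Every earlier round costs at least $a/4$. Hence $t_1\le T$ and $t_1-t_0\le4\rho/a$.

Only label $1$ is played for $t_0\le t<t_1$. By (11), $p_t\ge a$ in these rounds, so $S_{t_1}-S_{t_0}\le4\rho/a^2$. On the other hand, (12) gives $S_{t_1}-S_{t_0}\ge aT/(32\rho)-1$. Together these imply $\rho^2\ge a^3T/160$. ∎

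Define the *exponent* of a nonnegative sequence $r_T$ as $\limsup_T\ln(1+r_T)/\ln T$. Rounding $T$ up to a power of two in Theorem 1, and combining with Theorem 2, gives the following.

**Corollary 1.** *In a nontrivial balanced game, let $\beta$ be the exponent of the minimax regret over all bettors. The best exponent achievable by FTRL+Barrier is exactly $\max\{\beta,1/2\}$. It is attained by the single barrier of Theorem 1(b), with only $\eta$ depending on $T$.*

The freedom to choose $\mathcal K_0$ has a consequence for forecasting.

**Corollary 2.** *Let $\mathcal F$ be any class of $[0,1]$-valued functions of a context. Suppose that its minimax regret for binary prediction under the logarithmic loss is $O(n^\beta)$, where $\beta>1/2$. Then the same holds for its convex hull.*

*Proof.* Take $\mathcal G=\{\pm\delta_x\}$ and $\mathcal K_0=\{1-2f:f\in\mathcal F\}\cup\{0\}$, and let $\mathcal K$ be the closed convex hull of $\mathcal K_0$. A forecaster's likelihood ratio against a fair coin has mean one under every two-point null. If its regret is at most $r_n$, then (4) gives $e^{V_n}\le e^{r_n}+1$. Hence $D_T=O(T^\beta)$, and the forecasts $p_{\theta_t}(\delta_{x_t})$ from Theorem 1(a) have regret $O(T^\beta)$ against the convex hull. ∎

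### 3.4 FTRL+Barrier versus arbitrary sequential tests

Let $(\tau_\alpha)_{\alpha\in(0,1)}$ be a family of level-$\alpha$ tests, not necessarily based on betting. Say that it has *lag* $r(t)\ge0$ if, on every sequence and for all $t$ and $\alpha$,

$$\sup_{\theta\in\mathcal K}\ln W_t(\theta)\ge\ln(1/\alpha)+r(t)\quad\Longrightarrow\quad\tau_\alpha\le t.$$

The lag is the extra evidence that the best bet in hindsight may need before the test rejects.

**Theorem 3.** *Let $1/2<\beta<1$, and suppose that some family of level-$\alpha$ tests has lag $O(t^\beta)$. Run Algorithm 1 in epochs of lengths $1,2,4,\dots$ with the barriers of Theorem 1(a), resetting $G$ and keeping the wealth. The resulting level-$\alpha$ tests have lag $ct^\beta$ for a constant $c$.*

*Suppose further that the $g_t$ are i.i.d. with $\omega_*:=\sup_{\theta\in\mathcal K}\mathbb E\ln E_\theta(g_1)>0$. Then these tests have power one, and with $L=\ln\frac1{\pi\alpha}$,*

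$$\mathbb E[\tau]\le\frac L{\omega_*}+\frac c{\omega_*}\Bigl(\frac{2L}{\omega_*}\Bigr)^\beta+\Bigl(\frac{2c}{\omega_*}\Bigr)^{1/(1-\beta)}.$$

*Proof.* **Lag.** Let $r$ be the lag of the given family. Under a two-point null, put $Z=e^{-r(n)}\sup_\theta W_n(\theta)$. Validity of the tests gives $\mathbb P(Z\ge x)\le1/x$ for $x>1$. Also $Z\le\pi^{-n}$, so $\mathbb EZ\le1+n\ln(1/\pi)$. It follows that $V_n=O(n^\beta)$ and $D_T=O(T^\beta)$.

Every epoch that has begun by time $t$ has length at most $t$. Summing Theorem 1(a) over these epochs gives $\mathrm{Regret}_t(\theta)\le ct^\beta$ for all $t$ and $\theta$. This implies the claimed lag.

**Expected rejection time.** Let $x=\mathbb E[\tau\wedge n]$, and take $\theta$ with $\mathbb E\ln E_\theta(g_1)>0$. Since $\ln W_{\tau\wedge n}\le L$, Wald's identity and Jensen's inequality give

$$x\,\mathbb E\ln E_\theta(g_1)=\mathbb E\ln W_{\tau\wedge n}(\theta)\le L+cx^\beta.$$

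Thus $\omega_*x\le L+cx^\beta$, which forces $x\le\max\{2L/\omega_*,(2c/\omega_*)^{1/(1-\beta)}\}$. Substitute this bound into $cx^\beta$ and let $n\to\infty$. Power one follows because $\mathbb E[\tau]$ is finite. ∎

In particular, $\limsup_{\alpha\to0}\mathbb E[\tau]/\ln(1/\alpha)\le1/\omega_*$, where $\omega_*$ is the growth rate of the whole decision space. This is the constant shown to be optimal for scalar bets in [WSSJ25]. Unlike the rejection-time bound for FTRL+Barrier in [CW25], ours needs neither linear growth of the cumulative gradients nor bounded log-payoffs.

The competing tests in Theorem 3 must be valid under two-point nulls. We make no claim about tests that are valid only for i.i.d. data.

## 4 Conclusion

In a balanced game, sublinear regret is achievable exactly when FTRL+Barrier achieves it with some barrier. Every polynomial rate above $\sqrt T$ carries over to this method with only a constant loss, and no regularizer takes the method below $\sqrt T$. The property responsible is Fisher convexity, which is weaker than self-concordance.

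Three questions remain outside our results. We have not determined the exact logarithmic factor at $\beta=1/2$. We have not treated unbalanced games. Finally, we do not know whether the general barrier can exploit predictions of the next gradient, as the optimistic variant of [CW25] aims to do.

## A Proof of Lemma 1

By (1), the probability of a label sequence under a two-point null, multiplied by $W_n(\theta)$, equals $L_\theta$. Therefore

$$e^{V_n}=\sup_{(z_t)}\ \sum_{b\in\{0,1\}^n}\ \sup_{\theta\in\mathcal K_0}L_\theta\bigl((z_t(b_{<t}),b_t)_{t\le n}\bigr).\tag{13}$$

**(a)** Each summand is at most one, so $V_n\le n\ln2$. Summing $L_\theta$ over one additional label returns $L_\theta$, so $V_{n+1}\ge V_n\ge V_0=0$.

**(b)** If the regret is at most $r$ on every sequence, then $\sup_\theta W_n(\theta)\le e^rW_n$. Since $\mathbb E_PW_n\le1$ under every two-point null, $V_n\le r$.

**(c)** Define $\mathcal S(\mathbf x)=\sup_{\theta\in\mathcal K_0}L_\theta(\mathbf x)$ for sequences of length $n$. For shorter sequences, define recursively

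$$\mathcal S(\mathbf x)=\sup_{z\in\mathcal G}\bigl[\mathcal S(\mathbf x,z,0)+\mathcal S(\mathbf x,z,1)\bigr].$$

By (13), $\mathcal S(\emptyset)=e^{V_n}$. Backward induction gives $\mathcal S\ge L_\theta$ for every $\theta\in\mathcal K_0$.

After history $\mathbf x$ and context $z$, assign to label $b$ a probability proportional to $\mathcal S(\mathbf x,z,b)$, or $1/2$ if both values vanish. Then $\mathcal S(\mathbf x,z,b)$ is at most this probability times $\mathcal S(\mathbf x)$. Hence $L_\theta\le\mathcal S\le e^{V_n}\widehat L$ on all sequences of length at most $n$.

Restart the forecaster every $n$ rounds. A sequence of length $k$ meets at most $1+k/n$ blocks, which gives (5). ∎

## B Proof of Lemma 3

We feed artificial labels to the forecaster of Lemma 1(c). Under the reference law, the labels follow its own predictions. Under the informed law, they follow $\vartheta$. Its regret then bounds both the relative entropy and the estimation error.

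**The encoding.** Fix a positive integer $M\ge\lambda(\bar w+2\bar w^2)$ and divide each step $t$ into $M$ substeps. In a substep, write $w=w_t$ and $u=u_t$. Let $v$ be the probability that the forecaster assigns to label $1$ in context $z_t$, given everything fed to it so far. Put

$$\tilde v=v\,\mathbf 1\{v\ge8\delta\},\qquad m=\lambda(w+w^2\tilde v),\qquad a=\lambda w^2u^2\,\mathbf 1\{u\ge4\max(v,8\delta)\}.$$

The substep takes one of three actions, with the following probabilities.

| | feed $(z_t,1)$ | feed $(z_t,0)$ | feed nothing |
|---|---|---|---|
| reference law | $mv/M$ | $m(1-v)/M$ | $1-m/M$ |
| informed law | $(mu+a)/M$ | $m(1-u)/M$ | $1-(m+a)/M$ |

The message $\xi_t$ records the $M$ actions, and $s_t$ is the average of the $M$ values of $\tilde v$. The first row depends only on $\sigma_{<t}$ and earlier actions, so this is an encoding.

Let $\mathrm{kl}$ denote the binary relative entropy, and put

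$$r=m\,\mathrm{kl}(u,v)+a\ln(u/v)\ge0,$$

where the last term is zero if $a=0$. Under the informed law, the sequence fed so far has positive likelihood $L_\vartheta$. By (5), the forecaster then gives positive probability to every label that is possible under $\vartheta$. So $r$ is finite.

For a quantity $Y$ defined at each substep, write $[Y]$ for $M^{-1}$ times the $\mathbb P^*$-expectation of its sum over all substeps. In particular, $[w+w^2u]=B$. Given $\sigma$ and the earlier actions, a substep increases $\ln(L_\vartheta/\widehat L)$ by $r/M$ in expectation, and it feeds a label with probability $(m+a)/M$. Thus (5) gives

$$[r]\le h_n+\delta\,[m+a].\tag{14}$$

We also use the elementary bounds

$$\mathrm{kl}(u,v)\ge u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2.\tag{15}$$

**The number of labels.** If $\tilde v\le4u$, then $m+a\le5\lambda(w+w^2u)$. Otherwise $v\ge8\delta$ and $v>4u$. In that case $a=0$, and $\mathrm{kl}(u,v)\ge v/4\ge2\delta$ by (15). In both cases,

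$$\delta(m+a)\le r/2+5\lambda\delta(w+w^2u).$$

Together with (14), this gives

$$[r]\le2h_n+10\lambda\delta B.\tag{16}$$

**The estimation error.** We claim that

$$\lambda w^2(u-\tilde v)^2\le9r+32\lambda\delta w^2u.\tag{17}$$

There are three cases.

1. If $u\ge4\max(v,8\delta)$, the left side is at most $a$, and $a\le r$ because $\ln(u/v)>1$.
2. If $v\ge8\delta$ and $u<4v$, then (15) gives $(u-v)^2\le9v\,\mathrm{kl}(u,v)$. Since $\lambda w^2v\le m$, the left side is at most $9r$.
3. If $v<8\delta$ and $u<32\delta$, then $\tilde v=0$ and $u^2\le32\delta u$.

By Jensen's inequality, (17) and (16),

$$\lambda\,\mathbb E^*\sum_tw_t^2(u_t-s_t)^2\le9[r]+32\lambda\delta B\le18h_n+122\lambda\delta B.$$

**The relative entropy.** Feeding nothing is no more likely under the informed law than under the reference law, so that action contributes a nonpositive term. The relative entropy of a substep is therefore at most

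$$\frac1M\Bigl(r+(mu+a)\ln\bigl(1+\tfrac a{mu}\bigr)\Bigr),$$

where the second term is absent if $a=0$.

Suppose that $a>0$, so that $\rho:=u/v\ge4$. If $v\ge8\delta$, then $a/(mu)\le\rho$. Otherwise $a/(mu)=wu\le8\delta\bar w\rho$. In either case,

$$1+\frac a{mu}\le(2+8\delta\bar w)\,\rho.$$

For $\rho\ge4$ we have $\ln\rho\le3(\ln\rho-1+1/\rho)$, so (15) gives $u\ln\rho\le3\,\mathrm{kl}(u,v)$. Hence

$$mu+a\le(mu+a)\ln\rho\le3r.$$

The relative entropy of a substep is thus at most $\bigl(4+3\ln(2+8\delta\bar w)\bigr)r/M$. Both laws make $\sigma$ uniform, so the chain rule, applied conditionally on $\sigma$, and (16) complete the proof. ∎

## C Proof of Lemma 4

We simulate each sign from a batch of labels, so that its bias under $\theta$ is close to $w_t(p_\theta(z_t)-s_t)/4$.

**Simulating one sign.** Fix $w\in[1,1/\delta]$ and $s\in[0,1]$. Put

$$k=\lceil w+2w^2s\rceil,\qquad\phi=w/k\in(0,1],\qquad\zeta(u)=1+u(e^{\mathrm i\phi}-1).$$

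For $u\in[0,1]$ we have $|\zeta(u)|\le1$. Moreover $|\zeta(s)|^2\ge1-s\phi^2$, so

$$|\zeta(s)|^{2k}\ge1-ks\phi^2\ge\tfrac12.$$

For $S\in\{0,\dots,k\}$, define

$$\chi(S)=c\,\operatorname{Im}\frac{e^{\mathrm i\phi S}}{\zeta(s)^k},\qquad c=\frac{\phi\,|\zeta(s)|^2}{4\sin\phi}\le\frac13.$$

Then $|\chi|\le\sqrt2/3<1/2$. If $S$ is Binomial$(k,u)$, the mean of $\chi(S)$ is

$$\psi(u)=c\,\operatorname{Im}\bigl(\zeta(u)/\zeta(s)\bigr)^k.$$

Direct calculation gives $\psi(s)=0$ and $\psi'(s)=ck\sin\phi/|\zeta(s)|^2=w/4$. Since $|e^{\mathrm i\phi}-1|\le\phi$, we also have $|\psi'|\le w/2$ and $|\psi''|\le w^2/2$ on $[0,1]$. Therefore

$$|\psi(u)|\le\tfrac12w|u-s|,\qquad\bigl|\psi(u)-\tfrac14w(u-s)\bigr|\le\tfrac14w^2(u-s)^2.$$

Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain for $\sigma=\pm1$

$$\ln\bigl(1+\sigma\psi(u)\bigr)\ge\tfrac14\sigma w(u-s)-\tfrac12w^2(u-s)^2.\tag{18}$$

The batch size satisfies $k\le2w+2w^2u+2w^2|u-s|$. Also $2\delta w^2|u-s|\le2\delta^2w^2+\frac12w^2(u-s)^2$ and $\delta w\le1$. Hence

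$$\delta k\le4\delta(w+w^2u)+\tfrac12w^2(u-s)^2.\tag{19}$$

For $w=0$, take $k=0$ and $\chi=\psi=0$. Then (18) and (19) hold trivially.

**Simulating the scheme.** At step $t$, form $k_t,\chi_t,\psi_t$ from $(w_t,s_t)$. Draw $k_t$ labels in context $z_t$, and let $S_t$ be the number of ones. Then draw the sign $\sigma_t$ with probability $(1+\sigma_t\chi_t(S_t))/2$.

If the labels are drawn according to a fixed $\theta\in\mathcal K_0$, a given sign sequence has probability

$$P_\theta(\sigma)=2^{-N}\prod_t\bigl(1+\sigma_t\psi_t(p_\theta(z_t))\bigr).$$

Let $\widehat P$ be the law of the signs when the labels are instead drawn from the forecaster of Lemma 1(c) with $n=T$. For fixed $\sigma$, all contexts and batch sizes are fixed. Multiply (5) by $\prod_t(1+\sigma_t\chi_t(S_t))/2$ and sum over the labels to get

$$P_\theta(\sigma)\le\exp\Bigl(h_T+\delta\sum_tk_t\Bigr)\widehat P(\sigma)\qquad\text{for every }\theta\in\mathcal K_0.$$

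Take $\theta=\vartheta(\sigma)$ and sum over $\sigma$. Since $\widehat P$ is a probability distribution, uniform signs satisfy

$$\mathbb E\exp\sum_t\Bigl[\ln\bigl(1+\sigma_t\psi_t(u_t)\bigr)-\delta k_t\Bigr]\le e^{h_T}.$$

Substituting (18) and (19) proves the lemma. ∎
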